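# Viscosity iterations with powers and ergodic means along squares can diverge in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the iteration $x_{n+1}=\rho_nf(x_n)+(1-\rho_n)S^nx_n$ without any asymptotic regularity assumption. Here $f$ is a contraction, $S$ is asymptotically nonexpansive, and $\rho_n\downarrow0$ with $\sum\rho_n=\infty$. We construct a uniformly convex, uniformly smooth Banach space and a linear isometry $S$, with no nonzero periodic point, for which the iteration with a suitable constant $f$ fails to converge in norm for every such $\{\rho_n\}$. For the same isometry and some $v$, the means $\frac1N\sum_{n\le N}S^{n^2}v$ do not converge even weakly. Thus the polynomial mean ergodic theorem does not extend to uniformly convex spaces. We also prove that the iteration converges strongly if the space is in addition uniformly curved, as $L^p$ is for $1<p<\infty$, provided that $S$ has a fixed point, all its periodic points are fixed, and $\mathrm{Lip}(S^n)\le1+o(\rho_n)$.

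**Keywords:** asymptotically nonexpansive mapping; viscosity iteration; polynomial ergodic theorem; twisted sum; sumsets in the squares

**Mathematics Subject Classification:** 47H09, 47J25, 47A35, 46B20, 11D45

## 1. Introduction

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. For $S:C\to C$, write $\mathrm{Fix}(S)$ for its fixed-point set and $\mathrm{Per}(S)=\bigcup_{q\ge1}\mathrm{Fix}(S^q)$. The mapping $S$ is *asymptotically nonexpansive* if there are $\varpi_n\ge0$ with $\varpi_n\to0$ and
$$\|S^nx-S^ny\|\le(1+\varpi_n)\|x-y\|,\quad\forall x,y\in C,\ n\ge1.$$
Algorithms for such mappings usually apply $S^n$ at step $n$. The basic scheme, with a contraction $f:C\to C$, is
$$x_{n+1}=\rho_nf(x_n)+(1-\rho_n)S^nx_n.\tag{1.1}$$

In 1991, Schu [22] proved strong convergence of a scheme of this form under a strengthened asymptotic regularity condition on $S$. Lim and Xu [19] treated an implicit version, and Chidume, Li and Udomene [6] an explicit one, assuming that $x_n-Sx_n\to0$. Shioji and Takahashi [24] avoided such assumptions by replacing $S^n$ with a Cesàro mean of powers.

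In 2024, Ceng, Chen, Liou and Yin [5] proposed inertial subgradient extragradient methods for constrained systems of equilibria in Hilbert space. Their Algorithm 3.2 reduces to (1.1) when the inertia vanishes and the remaining operators are trivial. They showed that it converges to the desired solution if and only if
$$S^{n+1}x_n-S^nx_n\to0\quad\text{and}\quad x_{n+1}-x_n\to0.\tag{1.2}$$

Condition (1.2) concerns the sequence being computed, and one would like to replace it by a condition on $S$. To see what is involved, let $S$ be linear and invertible, $f\equiv u$ and $\rho_n=1/n$. Then
$$x_{n+1}=S^{n(n+1)/2}\Big(\frac1n\sum_{k=1}^nS^{-k(k+1)/2}u\Big).\tag{1.3}$$
For the rotation of the plane by $2\pi/3$, this gives $\|x_n\|\to\|u\|/\sqrt3$. So periodic points can obstruct convergence. Are they the only obstruction?

By (1.3), this question contains the mean ergodic theorem along a quadratic sequence. That theorem is classical for unitary operators [13]. It was extended to power bounded operators on Hilbert space by ter Elst and Müller [10]; see also Eisner and Müller [8]. In uniformly convex, uniformly smooth spaces, the ordinary Cesàro means converge weakly for every nonexpansive mapping with a fixed point [4], so one might expect the quadratic theorem to hold there too.

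The purpose of this article is to show that it does not, and that the answer to the question depends on a finer property of the space. Let $\rho_n\downarrow0$ and $\sum\rho_n=\infty$.

- There is a linear isometry of a uniformly convex, uniformly smooth space, with no nonzero periodic point, for which both (1.1) and the ergodic means along squares can diverge (Theorem 4.2). This is our main result.
- If such a space is also uniformly curved, $\mathrm{Per}(S)=\mathrm{Fix}(S)\ne\emptyset$ and $\varpi_n/\rho_n\to0$, then (1.1) converges strongly, also for nonlinear $S$ (Theorem 3.1).

The counterexample has two ingredients. The indicator of any infinite set of integers without large sumsets is a matrix coefficient of an isometry of a uniformly convex space (Theorem 4.1). The squares become such a set after an arbitrarily small proportion of them is removed (Lemma 4.3).

## 2. Preliminaries

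Let $\Delta_X(\varepsilon)$ be the supremum of the norms of $T\otimes I_X$ on $L^2(X)$, over all scalar operators $T$ with norm at most $1$ on $L^1$ and $L^\infty$ and at most $\varepsilon$ on $L^2$. The space $X$ is called

- *superreflexive* if it has an equivalent uniformly convex norm;
- *uniformly curved* [20] if $\Delta_X(\varepsilon)\to0$ as $\varepsilon\to0$.

Hilbert spaces are uniformly curved. By interpolation, so are the spaces $L^p$, $1<p<\infty$, and their subspaces.

Let $X$ be uniformly convex and uniformly smooth, with normalized duality mapping $J$. We use these standard facts.

(a) $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$.

(b) A nonempty closed convex set $D$ has a unique point $a$ nearest to a given $z$. Every minimizing sequence converges to $a$, and $\langle y-a,J(z-a)\rangle\le0$ for $y\in D$.

(c) For a bounded sequence $\{z_k\}$, the function $y\mapsto\limsup_k\|z_k-y\|$ has a unique minimizer on $C$, and every minimizing sequence converges to it.

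(d) The space $\ell^2(X)$, and the $\ell^2$-sum of two such spaces, are uniformly convex and uniformly smooth ([7] and duality).

**Lemma 2.1.** [21] *Let $\Phi$ be a nonexpansive self-mapping of a closed convex subset $D$ of a uniformly smooth space, with $\mathrm{Fix}(\Phi)\ne\emptyset$. For each $u\in D$ there is $z\in\mathrm{Fix}(\Phi)$ with $\langle u-z,J(y-z)\rangle\le0$ for all $y\in\mathrm{Fix}(\Phi)$.*

**Lemma 2.2.** [25] *The largest Banach limit of a bounded real sequence $\{g_n\}$ is $\lim_{L\to\infty}\sup_n\frac1L\sum_{l=0}^{L-1}g_{n+l}$.*

**Lemma 2.3.** (cf. [27]) *If $a_{n+1}\le(1-\omega_n)a_n+\omega_n\nu_n$, where $\omega_n\in[0,1]$ and $\sum\omega_n=\infty$, then $\limsup a_n\le\limsup\nu_n$.*

Write $\mathbf e(t)=\exp(2\pi it)$. The next lemma is a form of Weyl's inequality.

**Lemma 2.4.** [14, Proposition 4.3] *For each $\varepsilon>0$ there are positive integers $q,K$ such that $|\sum_{l=1}^L\mathbf e(\theta_1l+\theta_2l^2)|\ge\varepsilon L$ implies $\mathrm{dist}(q\theta_i,\mathbb Z)\le K/L$ for $i=1,2$.*

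**Lemma 2.5.** [11, 17] *Let $X$ be a quasi-normed space with a closed subspace $Y$. If $Y$ and $X/Y$ are isomorphic to superreflexive Banach spaces, then so is $X$.*

Here completeness is elementary. Local convexity is Kalton's theorem [17], which applies because superreflexive spaces are B-convex. Superreflexivity then follows from [11].

**Lemma 2.6.** [2, Proposition 2.3] *A uniformly bounded group of linear operators on a superreflexive space is isometric for some equivalent uniformly convex and uniformly smooth norm.*

Varieties are taken over $\overline{\mathbb Q}$. The *height* $H(x)$ of a rational projective point is the largest modulus of its coprime integer coordinates. We need Broberg's extension of a theorem of Heath-Brown [15].

**Lemma 2.7.** ([3]; see also [9]) *Let $Y\subset\mathbb P^m$ be irreducible, of dimension $e\ge1$ and degree $d$, and let $\varepsilon>0$. The rational points of $Y$ of height at most $N$ lie on $O_{m,d,\varepsilon}(N^{(e+1)d^{-1/e}+\varepsilon})$ hypersurfaces of degree $O_{m,d,\varepsilon}(1)$, none of which contains $Y$.*

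If $Y$ is not defined over $\mathbb Q$, one hypersurface suffices, since the rational points also lie on a different conjugate of $Y$.

We also use two consequences of Bézout's inequality [16] for an irreducible affine variety $Y$.

(e) The closure of a linear image of $Y$ has degree at most $\deg Y$.

(f) If $k$ quadratic polynomials form a transcendence basis of the function field of $Y$, then this field has degree at most $2^k\deg Y$ over the subfield they generate.

## 3. Algorithm and convergence theorem

In this section we assume:

(i) $X$ is uniformly convex, uniformly smooth and uniformly curved;

(ii) $S:C\to C$ is asymptotically nonexpansive, with $\mathrm{Per}(S)=\mathrm{Fix}(S)\ne\emptyset$;

(iii) $f:C\to C$ is a contraction with constant $\kappa<1$;

(iv) $\{\rho_n\}\subset(0,1]$ is nonincreasing, $\rho_n\to0$, $\sum\rho_n=\infty$ and $\varpi_n/\rho_n\to0$.

After a translation, we may suppose that $0\in\mathrm{Fix}(S)$.

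**Algorithm 3.1.** *Choose $x_1\in C$. For $n=1,2,\dots$, proceed as follows.*

**Step 1.** *Compute $q_n=S^nx_n$.*

**Step 2.** *Compute $x_{n+1}=\rho_nf(x_n)+(1-\rho_n)q_n$.*

Put $\gamma_l=(l,-l(l+1)/2)\in\mathbb Z^2$ for $l\in\mathbb Z$. Given integers $L,q_0\ge1$, a residue $r$ modulo $q_0$ and $\eta\in\mathbb Z^2$, define
$$(K_rg)(\gamma)=\frac1L\sum_{\substack{2L<l\le3L\\ l\equiv r\ (q_0)}}\big[g(\gamma+\gamma_l-\eta)-g(\gamma+\gamma_l)\big],\quad\gamma\in\mathbb Z^2.$$
The assumption that $X$ is uniformly curved enters only through the following lemma.

**Lemma 3.1.** *For every $q_0$ and $\varepsilon>0$ there is $q\ge1$ such that, for each $\eta\in q\mathbb Z^2$ and all large $L$, every $K_r$ has norm at most $\varepsilon$ on $\ell^2(\mathbb Z^2;X)$.*

*Proof.* Choose $\varepsilon'>0$ with $2\Delta_X(\varepsilon')\le\varepsilon$. The operator $K_r/2$ is a contraction on $\ell^1$ and $\ell^\infty$. It therefore suffices to bound by $\varepsilon'$ the modulus of its Fourier multiplier
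$$\tfrac12\big(\mathbf e(-\eta\cdot\theta)-1\big)\mu(\theta),\qquad\mu(\theta)=\frac1L\sum_{2L<l\le3L,\ l\equiv r}\mathbf e(\gamma_l\cdot\theta).$$
Both factors have modulus at most $1$. Suppose that $|\mu(\theta)|>\varepsilon'$. Expand the congruence condition in additive characters, and write $(2L,3L]$ as a difference of initial intervals. For some integer $j$ and some $L'\in\{2L,3L\}$, we get
$$\Big|\sum_{l=1}^{L'}\mathbf e\big((\theta_1-\theta_2/2+j/q_0)l-(\theta_2/2)l^2\big)\Big|\ge\varepsilon'L'/6.$$
By Lemma 2.4, there is $q$, depending only on $\varepsilon'$ and $q_0$, such that $q\theta$ is within $O(1/L)$ of $\mathbb Z^2$. For $\eta\in q\mathbb Z^2$, the first factor is then $O(|\eta|/L)$, uniformly in such $\theta$. □

Fix a Banach limit $\mathrm{LIM}$. Let $\mathcal X$ be the Hausdorff completion of the space of bounded sequences in $X$ under $\|a\|^2=\mathrm{LIM}\,\|a_n\|^2$. On finitely many bounded real sequences, $\mathrm{LIM}$ can be approximated by a convex combination of evaluations. Hence $\mathcal X$ inherits uniform convexity and uniform smoothness from $\ell^2(X)$. Differentiating the norm gives $\langle b,Ja\rangle=\mathrm{LIM}\langle b_n,Ja_n\rangle$ for bounded sequences $a,b$. Applied coordinatewise, Lemma 3.1 holds for finitely supported functions with values in $\mathcal X$.

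Let $\mathcal C\subset\mathcal X$ be the closure of the bounded sequences in $C$, and identify $C$ with the constant sequences. Finitely many coordinates can always be ignored. Define
$$(Va)_n=a_{n+1},\qquad(T_\delta a)_n=S^{\alpha n+\beta}a_n\quad\text{for }\delta=(\alpha,\beta)\in\mathbb Z^2,\ \alpha\ge1.$$
Then $V$ is a surjective linear isometry with $V\mathcal C=\mathcal C$. Since $\varpi_n\to0$, each $T_\delta$ extends to a nonexpansive self-mapping of $\mathcal C$ fixing $0$. With $\sigma(\alpha,\beta)=(\alpha,\alpha+\beta)$, direct calculation gives
$$T_\delta T_{\delta'}=T_{\delta+\delta'},\qquad V^hT_\delta=T_{\sigma^h\delta}V^h,\qquad\sigma^h\gamma_l=\gamma_{l-h}-\gamma_{-h}.\tag{3.1}$$
Set $\Phi=T_{\gamma_1}V^{-1}$, so that $(\Phi a)_{n+1}=S^na_n$ and $\Phi^l=T_{\gamma_l}V^{-l}$. Finally, let $\mathcal A$ be the closure of the set of periodic points of $V$ in $\mathcal C$. It is convex and contains $C$.

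**Lemma 3.2.** *Let $x\in\mathrm{Fix}(\Phi)$, and let $a$ be the point of $\mathcal A$ nearest to $x$. Then $\Phi a=a$.*

*Proof.* Let $F_L=\{1,\dots,L\}\times\{1,\dots,L^2\}$. For $\delta\in\mathbb Z^2$ with first coordinate at most $2L$, define nonexpansive self-mappings of $\mathcal C$ by
$$W_\delta=\frac1L\sum_{l=2L+1}^{3L}T_{\gamma_l-\delta}V^{-l},\qquad R_L=\frac1{|F_L|}\sum_{\delta\in F_L}T_\delta W_\delta.$$
From $\Phi x=x$ and (3.1), we have $V^{-l}x=T_{\gamma_{l+1}-\gamma_l}V^{-l-1}x$. So all terms in the sum defining $W_\delta x$ are equal, and $T_\delta W_\delta x=x$. Consequently,
$$\|T_\delta W_\delta a-x\|\le\|a-x\|,\quad\forall\delta\in F_L.\tag{3.2}$$
Using (3.1) and shifting the index $l$ by $h$, we also obtain
$$\|V^hW_\delta b-W_{\sigma^h\delta+\gamma_{-h}}b\|\le2|h|\|b\|/L\tag{3.3}$$
for $b\in\mathcal C$, $\delta\in F_L$ and $|h|\le L$.

**Step 1.** We show that every weak cluster point $y$ of $\{R_La\}$ lies in $\mathcal A$.

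Fix $\varepsilon>0$, and choose $b\in\mathcal C$ and $q_0$ with $V^{q_0}b=b$ and $\|a-b\|\le\varepsilon$. Take $q$ from Lemma 3.1, applied with $\varepsilon/q_0$. Let $h$ be a positive multiple of $2q$, so that $\eta:=\gamma_{-h}\in q\mathbb Z^2$. The sets $\sigma^hF_L$ and $F_L$ differ in a proportion $O(h/L)$ of their elements. Thus (3.1) and (3.3) give
$$\|V^hR_Lb-R_Lb\|\le\frac1{|F_L|}\sum_{\delta\in F_L}\|W_{\delta+\eta}b-W_\delta b\|+O(h\|b\|/L).$$
Put $g_r(\gamma)=T_\gamma V^{-r}b$ on the box $[1,4L]\times[-7L^2,0]$, and $g_r=0$ elsewhere. The box has at most $32|F_L|$ lattice points. For $L\ge h$ and $\delta\in F_L$,
$$W_{\delta+\eta}b-W_\delta b=\sum_{r=0}^{q_0-1}(K_rg_r)(-\delta).$$
Lemma 3.1 and the Cauchy–Schwarz inequality yield $\limsup_L\|V^hR_Lb-R_Lb\|\le6\varepsilon\|b\|$. Since $R_L$ is nonexpansive and $V$ is linear,
$$\|V^hy-y\|\le6\varepsilon\|b\|+2\varepsilon$$
for all positive multiples $h$ of $2q$. By the mean ergodic theorem, $V^{2q}$ has a fixed point in $\mathcal C$ within this distance of $y$. Letting $\varepsilon\to0$ gives $y\in\mathcal A$.

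**Step 2.** By (3.2), $\|y-x\|\le\|a-x\|$, so $y=a$. Hence $R_La\rightharpoonup a$. We may assume $a\ne x$. The average over $F_L$ of $\langle T_\delta W_\delta a-x,J(a-x)\rangle$ then tends to $\|a-x\|^2$. By (3.2) and uniform convexity,
$$\frac1{|F_L|}\sum_{\delta\in F_L}\|T_\delta W_\delta a-a\|\to0.\tag{3.4}$$
Put $\delta'=\sigma^{-1}\delta+\gamma_1$. Since $\Phi T_\delta=T_{\delta'}V^{-1}$, (3.3) with $h=-1$ gives
$$\|\Phi T_\delta W_\delta a-T_{\delta'}W_{\delta'}a\|\le2\|a\|/L.$$
The map $\delta\mapsto\delta'$ is injective and sends all but a proportion $O(1/L)$ of $F_L$ into $F_L$. By (3.4), we can choose $\delta=\delta(L)$ so that both $T_\delta W_\delta a$ and $T_{\delta'}W_{\delta'}a$ tend to $a$. Therefore $\Phi a=a$. □

**Lemma 3.3.** *There is a nonexpansive mapping $Q:C\to\mathrm{Fix}(S)$ such that*
$$\mathrm{LIM}\,\langle u-Qu,J(x_n-Qu)\rangle\le0$$
*for every $u\in C$, every Banach limit, and every bounded $\{x_n\}\subset C$ with $x_{n+1}-S^nx_n\to0$.*

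*Proof.* Fix $u$ and $\mathrm{LIM}$. Lemma 2.1 gives $z\in\mathrm{Fix}(\Phi)$ with
$$\langle u-z,J(y-z)\rangle\le0,\quad\forall y\in\mathrm{Fix}(\Phi).\tag{3.5}$$
We use the following observation twice. If a closed convex set contains $u$, and its point $a$ nearest to $z$ is fixed by $\Phi$, then $z=a$. Indeed, adding (3.5) with $y=a$ to $\langle u-a,J(z-a)\rangle\le0$ gives $\|z-a\|^2\le0$.

By this observation and Lemma 3.2, $z\in\mathcal A$. Given $\varepsilon>0$, there is thus $q$ with $\|V^{-l}z-z\|\le\varepsilon$ for all positive multiples $l$ of $q$. Since $z=T_{\gamma_l}V^{-l}z$, we get $\|T_{\gamma_l}z-z\|\le\varepsilon$ for these $l$. Let $S$ act coordinatewise on $\mathcal C$. The identity $\gamma_l+\gamma_{l'}=\gamma_{l+l'}+(0,ll')$ gives
$$S^{ll'}T_{\gamma_{l+l'}}z=T_{\gamma_l}T_{\gamma_{l'}}z.$$
Taking $l=kq$, $l'=q$ and $m=q^2$, we obtain $\|S^{km}z-z\|\le(3+\varpi_{km})\varepsilon$.

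Let $c$ be the point of $C$ nearest to $z$. Then $\limsup_k\|S^{km}c-z\|\le\|c-z\|+3\varepsilon$. Put $\psi(y)=\limsup_k\|S^{km}c-y\|$. By (b), $\psi(c)\le\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Let $c'$ minimize $\psi$ on $C$. Since $\psi(S^{jm}c')\le(1+\varpi_{jm})\psi(c')$, fact (c) gives $S^{jm}c'\to c'$. Hence $S^mc'=c'$, and $c'\in\mathrm{Fix}(S)$ by (ii). Moreover, $\|c-c'\|\le\psi(c)+\psi(c')\le2\omega(\varepsilon)$. As $\mathrm{Fix}(S)$ is closed, $c\in\mathrm{Fix}(S)\subset\mathrm{Fix}(\Phi)$. The observation now gives $z=c$.

Set $Qu=c$. Suppose that $c_1,c_2$ arise in this way from $u_1,u_2$, possibly with different Banach limits. Adding the two instances of (3.5) gives
$$\|c_1-c_2\|^2\le\langle u_1-u_2,J(c_1-c_2)\rangle.$$
So $Q$ is independent of $\mathrm{LIM}$ and is nonexpansive. A sequence $\{x_n\}$ as in the statement is a fixed point of $\Phi$, and (3.5) completes the proof. □

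**Theorem 3.1.** *Under (i)–(iv), the sequence generated by Algorithm 3.1 converges strongly to the unique $p\in\mathrm{Fix}(S)$ solving the hierarchical variational inequality*
$$\langle p-f(p),J(y-p)\rangle\ge0,\quad\forall y\in\mathrm{Fix}(S).$$

*Proof.* Let $p$ be the fixed point of the contraction $Q\circ f$. It solves the inequality by Lemma 3.3, applied to constant sequences. Two solutions satisfy $\|p-p'\|^2\le\kappa\|p-p'\|^2$, so the solution is unique.

Put $\lambda=(1-\kappa)/2$. For large $n$ we have $\varpi_n\le\lambda\rho_n$, and hence
$$\|\rho_n(f(x_n)-f(p))+(1-\rho_n)(S^nx_n-p)\|\le(1-\lambda\rho_n)\|x_n-p\|.$$
The vector on the left is $x_{n+1}-p-\rho_n(f(p)-p)$. By induction $\{x_n\}$ is bounded, and so $x_{n+1}-S^nx_n\to0$. Set $\Gamma_n=\|x_n-p\|^2$ and $g_n=\langle f(p)-p,J(x_{n+1}-p)\rangle$. By (a),
$$\Gamma_{n+1}\le(1-\lambda\rho_n)\Gamma_n+2\rho_ng_n.$$

Fix $\varepsilon>0$. By Lemmas 3.3 and 2.2, there is $L$ with $\b@g_n:=\frac1L\sum_{l=0}^{L-1}g_{n+l}\le\varepsilon$ for all $n$. Let $G_n=M_0+\sum_{l=0}^{L-1}\frac{L-1-l}{L}g_{n+l}$, with the constant $M_0$ chosen so that $G_n\ge0$. Then $\{G_n\}$ is bounded and $g_n\le\varepsilon+G_n-G_{n+1}$. Since $\{\rho_n\}$ is nonincreasing, $\Gamma'_n=\Gamma_n+2\rho_nG_n$ satisfies
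$$\Gamma'_{n+1}\le(1-\lambda\rho_n)\Gamma'_n+2\rho_n(\varepsilon+\lambda\rho_nG_n).$$
Lemma 2.3 gives $\limsup\Gamma_n\le2\varepsilon/\lambda$. As $\varepsilon$ is arbitrary, $x_n\to p$. □

**Remark 3.1.** Theorem 3.1 relates to earlier work as follows.

(i) For the scheme (1.1), it replaces the regularity assumptions of [5, 6, 22] by a condition on the periodic points of $S$. In particular, (1.2) holds automatically under (i)–(iv). We do not treat the additional constraints or the inertial term of [5].

(ii) The use of Banach limits for anchored iterations follows [23], and the nearest-point argument is modeled on [26]. The new step is Lemma 3.2, which brings Weyl's inequality to bear on a nonlinear mapping.

## 4. Examples of divergence

We now show that Theorem 3.1 is false without the assumption that $X$ is uniformly curved. Call $E\subset\mathbb Z$ *$s$-thin* if it contains no sumset $A+B$ with $A,B\subset\mathbb Z$ and $|A|=|B|=s$.

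**Theorem 4.1.** *Let $E\subset\mathbb Z$ be infinite and $s$-thin, where $s\ge2$. There are a separable, uniformly convex, uniformly smooth Banach space $X$, a surjective linear isometry $S$ of $X$ with $\mathrm{Per}(S)=\{0\}$, and $u\in X$, $u^*\in X^*$ such that*
$$\langle S^tu,u^*\rangle=\mathbf 1_E(t),\quad\forall t\in\mathbb Z.$$

*Proof.* Fix an enumeration of $E$. For $h\in\ell^2(\mathbb Z)$ and $t\in\mathbb Z$, let $D_t(h)$ consist of the $s-1$ elements $e\in E$ at which $|h(t+e)|$ is largest, with ties broken by the enumeration. Define
$$(Mh)(t)=\sum_{e\in D_t(h)}h(t+e).$$
The nonlinear mapping $M$ is homogeneous and commutes with translations. It satisfies $\|Mh\|_\infty\le s\|h\|_2$.

**Step 1.** We claim that
$$\|M(h+g)-Mh-Mg\|_{2s}\le6s(\|h\|_2+\|g\|_2).\tag{4.1}$$
Put $w=|h|+|g|$, and let $m(t)$ be the $s$-th largest of the numbers $w(t+e)$, $e\in E$. Let $k$ be one of $h$, $g$, $h+g$. The sets $D_t(k)\setminus D_t(w)$ and $D_t(w)\setminus D_t(k)$ have the same size. On the first, $|k(t+e)|\le w(t+e)\le m(t)$. On the second, $|k(t+e)|$ is no larger than any of its values on the first. Therefore
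$$\Big|(Mk)(t)-\sum_{e\in D_t(w)}k(t+e)\Big|\le2s\,m(t).$$
The sum over $D_t(w)$ is linear in $k$, so $|M(h+g)-Mh-Mg|\le6s\,m$ pointwise.

For each $t$ there is an $s$-element set $A\subset t+E$ with $m(t)^{2s}\le\prod_{j\in A}w(j)^2$. Since $E$ is $s$-thin, a given $A$ lies in $t+E$ for at most $s-1$ values of $t$. Hence
$$\sum_tm(t)^{2s}\le(s-1)\sum_{|A|=s}\prod_{j\in A}w(j)^2\le\frac{s-1}{s!}\|w\|_2^{2s}\le\|w\|_2^{2s}.$$
This proves (4.1).

**Step 2.** Following the twisted sum construction of Kalton and Peck [18], set
$$X=\{(v,h)\in\ell^\infty(\mathbb Z)\times\ell^2(\mathbb Z):v-Mh\in\ell^{2s}(\mathbb Z)\},$$
$$\|(v,h)\|_0=\|v-Mh\|_{2s}+\|h\|_2.$$
By (4.1), $X$ is a vector space and $\|\cdot\|_0$ is a quasi-norm. The closed subspace $\{h=0\}$ is $\ell^{2s}$, and the quotient by it is $\ell^2$. So $X$ is separable, and by Lemma 2.5 it is isomorphic to a superreflexive Banach space.

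Let $S(v,h)=(v(\cdot-1),h(\cdot-1))$. This linear bijection preserves $\|\cdot\|_0$. By Lemma 2.6, it is an isometry for an equivalent uniformly convex and uniformly smooth norm.

If $(v,h)$ is a periodic point of $S$, then $h$ is a periodic sequence in $\ell^2$, so $h=0$. Then $v$ is a periodic sequence in $\ell^{2s}$, so $v=0$.

Finally, let $\epsilon_t$ be the unit vectors of $\ell^2(\mathbb Z)$. Put $u=(M\epsilon_0,\epsilon_0)$ and $\langle(v,h),u^*\rangle=v(0)$. Since $|v(0)|\le s\|(v,h)\|_0$, the functional $u^*$ is bounded. Moreover, $\langle S^tu,u^*\rangle=(M\epsilon_t)(0)=\mathbf 1_E(t)$. □

Whether the set of all squares is $s$-thin for some $s$ is a known Diophantine problem, with a positive answer under the Bombieri–Lang conjecture; see [1]. We prove an unconditional substitute.

Let $Z_s\subset\mathbb P^{s^2-1}$ consist of the arrays $(n_{ij})_{1\le i,j\le s}$ such that
$$n_{ij}^2=a_i+b_j,\qquad\text{where }a_i=n_{i1}^2,\quad b_j=n_{1j}^2-n_{11}^2.$$
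This variety is invariant under transposition and has dimension at most $2s-2$. Let $Z_s^\circ$ be the open subset on which all entries are nonzero, the $a_i$ are distinct and the $b_j$ are distinct. Call a closed subvariety of $Z_s$ *admissible* if it is irreducible and meets $Z_s^\circ$.

**Lemma 4.1.** *If $Y$ is admissible of dimension $e$, then $\deg Y\ge2^{m^2-2m}$, where $m=\lfloor(e+1)/4\rfloor$.*

*Proof.* We may assume $m\ge1$. Let $\mathbb F$ be the function field of the affine cone over $Y$. It has transcendence degree $k=e+1<2s$ and is algebraic over the field generated by the $a_i$ and $b_j$.

**Case 1.** The field $\mathbb K=\overline{\mathbb Q}(b_1,\dots,b_s)$ has transcendence degree at most $k/2$.

Choose a transcendence basis of $\mathbb K$ among the $b_j$. Complete it to one of $\mathbb F$ by elements $a_i$, $i\in I$, so that $|I|\ge k/2$. The $a_i+b_j$, for $i\in I$ and $j\le s$, are distinct monic linear polynomials in $\mathbb K[a_i:i\in I]$. Their square roots lie in $\mathbb F$, and by Kummer theory they generate an extension of $\mathbb K(a_i:i\in I)$ of degree $2^{|I|s}$. By (f),
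$$\deg Y\ge2^{ks/2-k}\ge2^{k^2/4-k}\ge2^{m^2-2m}.$$
By transposition, the same bound holds if the differences $a_i-a_1$ generate a field of transcendence degree at most $k/2$.

**Case 2.** Both transcendence degrees exceed $k/2\ge2m$.

We can then choose sets $I,I'$ of size $m$ such that the $a_i$ ($i\in I$) and $b_j$ ($j\in I'$) are algebraically independent together. Project the cone onto the coordinates in $I\times I'$. The squares of these coordinates generate a field that is purely transcendental on $2m-1$ of them. By Kummer theory, the coordinates themselves generate an extension of this field of degree $2^{m^2}$. Facts (e) and (f) give $\deg Y\ge2^{m^2-2m+1}$. □

**Lemma 4.2.** *If $s\ge8\cdot16^d+2$, then every admissible $Y$ of positive dimension has degree greater than $d$.*

*Proof.* Suppose that $\deg Y\le d$. Cutting with hyperplanes through a point of $Y\cap Z_s^\circ$, we may assume that $Y$ is a curve. On its normalization, the $n_{ij}$ are nonzero sections of a line bundle of degree at most $d$. Put $D=4\cdot16^d$.

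We claim that for $i\ne i'$, the section $n_{ij}^2$ is proportional to $a_i-a_{i'}$ for all but at most $D$ columns $j$. Choose a third row $i''$. We have
$$(n_{ij}+n_{i'j})(n_{ij}-n_{i'j})=a_i-a_{i'}\ne0.$$
So the divisor of $n_{ij}+n_{i'j}$ takes at most $4^d$ values as $j$ varies, and the same holds with $i''$ in place of $i'$. Among any $D+1$ columns, there are thus five for which both divisors are the same. For these five,
$$2n_{ij}=\lambda_j\phi+\lambda_j^{-1}\chi=\mu_j\phi'+\mu_j^{-1}\chi',$$
where $\lambda_j,\mu_j$ are scalars, and the sections satisfy $\phi\chi=a_i-a_{i'}$ and $\phi'\chi'=a_i-a_{i''}$.

Suppose that $\phi,\chi$ are linearly independent. The five distinct points $2n_{ij}$ then span the plane with basis $\phi,\chi$, so $\phi',\chi'$ is another basis of it. The two hyperbolas $\{\lambda\phi+\lambda^{-1}\chi\}$ and $\{\mu\phi'+\mu^{-1}\chi'\}$ have five common points and hence coincide. Comparing asymptotes gives $\{\phi',\chi'\}=\{\nu\phi,\nu^{-1}\chi\}$ for a scalar $\nu$. Then $a_{i'}=a_{i''}$, which is impossible.

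So $\phi$ and $\chi$ are proportional, and $n_{ij}^2$ is proportional to $a_i-a_{i'}$ for these five columns. This proves the claim.

Since $s\ge2D+2$, the claim shows that all differences $a_1-a_i$ are multiples of one section $c$. By transposition, all $b_j$ are multiples of one section $c'$. At least two entries of the first row have squares that are multiples of $c$. The difference of these squares is a nonzero multiple of $c'$. Thus $c'$ is proportional to $c$, and so is every $n_{ij}^2$. This makes $Y$ a point, a contradiction. □

**Lemma 4.3.** *For every $\varepsilon>0$ there are $s\ge2$ and a set $\Lambda$ of positive integers such that $\{n^2:n\in\Lambda\}$ is $s$-thin and*
$$|\{1,\dots,N\}\setminus\Lambda|\le\varepsilon N,\quad\forall N\ge1.$$

*Proof.* **Step 1.** Let $d_e(s)$ be the least degree of an admissible subvariety of $Z_s$ of dimension $e\ge1$. Put $\kappa_e(s)=(e+1)d_e(s)^{-1/e}$, or $\kappa_e(s)=0$ if there is no such subvariety.

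By Lemma 4.1, $\kappa_e(s)$ is bounded by a summable sequence in $e$ that does not depend on $s$. By Lemma 4.2, $\kappa_e(s)\to0$ as $s\to\infty$ for each $e$. We can therefore fix $s_0\ge2$ with $\sum_e\kappa_e(s_0)<1/2$.

For every $\varepsilon'>0$, an admissible $Y\subset Z_{s_0}$ of dimension $e$ and degree at most $d$ contains
$$O_{s_0,d,\varepsilon'}\big(N^{\kappa_1(s_0)+\dots+\kappa_e(s_0)+e\varepsilon'}\big)$$
rational points of $Z_{s_0}^\circ$ of height at most $N$. This is clear for $e=0$. For $e\ge1$, apply Lemma 2.7. Each hypersurface meets $Y$ in boundedly many components of dimension $e-1$ and bounded degree. Discard the components that miss $Z_{s_0}^\circ$, and apply induction to the rest.

Applying this bound to the components of $Z_{s_0}$, we find that $Z_{s_0}^\circ$ has $O(N^{1/2})$ rational points of height at most $N$. Hence
$$\sum_{x\in Z_{s_0}^\circ(\mathbb Q)}\frac1{H(x)}<\infty.$$

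**Step 2.** Choose an integer $H_0$ such that the terms with $H(x)>H_0$ sum to at most $\varepsilon$. Let $\Lambda$ consist of the positive integers not divisible by any of these heights. The density bound follows.

Take $s>\max\{s_0,H_0^2\}$, and suppose that $\{n^2:n\in\Lambda\}$ is not $s$-thin. Then some array in $Z_s^\circ$ has all its entries in $\Lambda$. Every $s_0\times s_0$ subarray defines a rational point of $Z_{s_0}^\circ$ whose height divides the largest entry of the subarray. That height is therefore at most $H_0$. It follows that each ratio $n_{1j}/n_{11}$ is a quotient of two positive integers not exceeding $H_0$. But these $s>H_0^2$ ratios are distinct, a contradiction. □

**Theorem 4.2.** *There are a separable, uniformly convex, uniformly smooth Banach space $X$, a surjective linear isometry $S$ of $X$ with $\mathrm{Per}(S)=\{0\}$, and $u,v\in X$ with the following properties.*

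*(i) For every $x_1\in X$ and every nonincreasing $\{\rho_n\}\subset(0,1]$ with $\rho_n\to0$ and $\sum\rho_n=\infty$, the sequence*
$$x_{n+1}=\rho_nu+(1-\rho_n)S^nx_n$$
*does not converge in norm.*

*(ii) The means $\frac1N\sum_{n=1}^NS^{n^2}v$ do not converge weakly.*

*Proof.* By (d), it suffices to construct the two examples separately and take their $\ell^2$-sum. Let $\Lambda$ and $s$ be given by Lemma 4.3 with $\varepsilon=1/6$.

(i) Put $E=\{-n(n+1)/2:n\ge1,\ 2n+1\in\Lambda\}$. The affine image $1-8E$ is contained in $\{m^2:m\in\Lambda\}$, so $E$ is $s$-thin. Take $X,S,u,u^*$ from Theorem 4.1, and set
$$\xi_n=\langle S^{-n(n-1)/2}x_n,u^*\rangle,\qquad\chi_n=\mathbf 1_\Lambda(2n+1).$$
The iteration gives
$$\xi_{n+1}-\xi_n=\rho_n(\chi_n-\xi_n).\tag{4.2}$$
We have $\sum_{n\le N}(1-\chi_n)\le(2N+1)/6\le N/2$. Since $\{\rho_n\}$ is nonincreasing, summation by parts yields $\sum_{n\le N}\rho_n(\chi_n-\frac12)\ge0$ for every $N$. If $\limsup\xi_n<1/2$, then summing (4.2) gives $\xi_n\to+\infty$, which is absurd. Hence
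$$\limsup_{n\to\infty}\|x_n\|\ge\frac1{2\|u^*\|}>0.$$
On the other hand, suppose that $x_n\to z$. Since $\rho_n\to0$, we get $S^nz\to z$. Then $Sz=z$, so $z=0$, a contradiction.

(ii) Apply Theorem 4.1 to the $s$-thin set
$$E=\{n^2:n\in\Lambda,\ (2j)!\le n<(2j+1)!\text{ for some }j\ge1\},$$
and denote the resulting vectors by $v,v^*$. The numbers
$$\frac1N\sum_{n=1}^N\langle S^{n^2}v,v^*\rangle=\frac1N\sum_{n=1}^N\mathbf 1_E(n^2)$$
tend to $0$ along $N=(2j)!$. Along $N=(2j+1)!$, their lower limit is at least $5/6$. □

Pisier [20] proved that uniformly curved spaces are superreflexive. Theorems 3.1 and 4.2(i) together show that the converse fails.

**Corollary 4.1.** *The uniformly convex space in Theorem 4.2 is not uniformly curved.*

**Remark 4.1.** The examples draw on the following earlier ideas.

(i) Twisted sums come from [11, 17, 18], and the use of a sparse set to build an operator with exceptional powers goes back to Foguel [12]. The new ingredients in Theorem 4.1 are the mapping $M$ and the estimate (4.1).

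(ii) Applying Lemma 2.7 repeatedly, once all relevant subvarieties are known to have large degree, is the strategy of Ellenberg, Lawrence and Venkatesh [9]. Lemmas 4.1 and 4.2 supply the degree bounds needed for sumsets in the squares.

## 5. Conclusions

Under the parameter conditions of Section 3, we have shown that periodic points are the only obstruction to strong convergence of (1.1) in uniformly convex, uniformly smooth spaces that are uniformly curved. Without the last property this is false, even for linear isometries, and the mean ergodic theorem along squares fails as well.

Our proof does not determine an explicit exponent $2s$ for the twisted sum in Theorem 4.2. It would be interesting to find how close to Hilbert space such an example can be, in terms of type and cotype.

## Use of AI tools declaration

This article was prepared by an AI system.
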